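\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\mom}{\mathfrak{m}}
\newcommand{\Rm}{\mathcal{R}^{\rm mean}_n}
\newcommand{\Rl}{\mathcal{R}^{\rm law}_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\dist}{dist}

\title{Recovering Private Opinions from One Snapshot of Expressed Opinions: Sharp Thresholds on Networks of Growing Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People under pressure to conform may say something other than what they think. We ask how much of private opinion can be recovered from one snapshot of steady-state expressed opinions in the model of Ye, Qin, Govaert, Anderson and Cao. The observer knows the influence and conformity weights. Each individual independently draws an initial opinion, susceptibility and resilience from an unknown joint law, with stubbornness and resilience at least $\delta$. There are $n$ individuals with order $d\to\infty$ neighbours each and weights $O(1/d)$. The two sets of weights differ substantially and satisfy two regularity conditions, both automatic for symmetric weights. We prove that moments of order $k$ in the individuals' response coefficients become estimable at $n\asymp d^k$. For $d^k\ll n\ll d^{k+1}$, the minimax Wasserstein error for the distribution of private opinions is of order $1/k$. The minimax error for their mean lies asymptotically between $\sqrt\delta\,q^{k+1}$ and $2q^{k+1}$, where $q=(1-\sqrt\delta)/(1+\sqrt\delta)$. Consistent recovery is therefore possible exactly when $d=n^{o(1)}$. It is impossible if everyone conforms to the global average, or if the two sets of weights coincide.
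\end{abstract}

\section{Introduction}

A group may appear to agree because its members have persuaded one another, or because the dissenters hide their views. Asch separated these explanations by interviewing his subjects after the experiment \cite{asch}. Outside the laboratory there is usually no such interview, and Kuran has argued that this is why revolutions take observers by surprise \cite{kuran}.

Ye, Qin, Govaert, Anderson and Cao \cite{ye} introduced a network model containing both mechanisms. Influence weights $W$ govern how private opinions respond to what neighbours say, and conformity weights $M$ govern how expressed opinions are pulled away from private ones. One of their aims was to monitor discontent that is not voiced. This paper determines how accurately that can be done from the final expressed opinions in a large population, when the weights are known and nobody's individual parameters are.

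\subsection{Existing Work}

\textit{Inference of Private Opinions.} Corollary~2 of \cite{ye} bounds the range of the final private opinions from below. It assumes that everyone conforms to the global average and that the largest and smallest resiliences are known. Later work uses observations over time. Wu, Zhong, Wang and Niu \cite{wu} reconstruct both layers of a signed version of the model from noiseless transients; with a single trajectory, their method needs at least $2n+2$ updates. In a related urn model, hidden binary beliefs are estimated from a long history of declarations \cite{jadbabaie,tang}. These methods do not apply to a single steady state, which supplies one number per individual against three unknown parameters.

\textit{Estimation of Peer Effects.} At steady state the model is a linear-in-means system with random coefficients and no covariates. It is subject to Manski's reflection problem \cite{manski}: the neighbours' average reacts to the individual whose response is being measured. For a coefficient common to all individuals, Lee \cite{lee} obtained the rate $\sqrt{d/n}$ at degree $d$. The loss of information caused by growing degree is studied further in \cite{hayes,wang}, and limit theorems for heterogeneous coefficients appear in \cite{li}. The law of random coefficients can be estimated when the regressors are exogenous \cite{beran}. For simultaneous equations, Masten \cite{masten} identifies marginal laws of the coefficients using exogenous instruments. Private opinion depends on the \emph{joint} law of opinion and resilience, since what matters is whether the dissenters are the ones who conform. We know of no published result that says at which degrees this joint law can be learned.

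\subsection{Contributions of This Paper}

We assume that individuals draw their parameters independently from an unknown law, with stubbornness and resilience bounded away from zero. Everyone has order $d\to\infty$ neighbours and all weights are $O(1/d)$. The positive results on final private opinions also require that $W$ and $M$ differ substantially and obey two regularity conditions, which all symmetric weights satisfy. The network need not be random, sparse or locally tree-like.

First, we find a sequence of sharp thresholds. The moments of order $k$ in the response coefficients can be estimated when $n\gg d^k$. When $n\ll d^k$, there are populations that differ at order $k$ and that no test can separate. Second, we deduce upper and lower bounds, matching up to constants, on the minimax error for the distribution and for the mean of the private opinions. Both errors vanish if and only if $d=n^{o(1)}$. Third, we show that recovery fails under a global public opinion and when $M=W$. The choice of conformity weights, which leaves most conclusions of \cite{ye} unchanged, thus decides whether private opinion is observable.

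The main tool is a decoupling inequality for the equilibrium (Lemma~\ref{lem:dec}), which lets products of other individuals' residuals act as instruments of every order. Its proof combines the cavity method \cite{mpv} with complex interpolation parameters of the kind used in cluster expansions \cite{gj}. The first step of our estimator is a variant of Gaussian quasi-likelihood \cite{lee}. The passage from moments to minimax bounds follows the moment-matching method \cite{lns,kv}.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:main} states the main results. Section~\ref{sec:asch} applies them to Asch's two kinds of yielding individual, and Section~\ref{sec:con} concludes. Proofs are in the Appendix.

\section{The Model and the Observer's Problem}\label{sec:model}

\emph{Notations:} We write $\av{f}=n^{-1}\sum_i f_i$, and $W_i$ for row $i$ of $W$. For $\alpha\in\mathbb N_0^2$ and $s\in\R^2$, put $|\alpha|=\alpha_1+\alpha_2$, $\alpha!=\alpha_1!\alpha_2!$ and $s^\alpha=s_1^{\alpha_1}s_2^{\alpha_2}$. The Wasserstein distance $\mathcal W(F,F')$ is the supremum of $\int h\,d(F-F')$ over $1$-Lipschitz $h$. Limits are taken along a sequence of networks with $n\to\infty$ and $d=d_n\to\infty$. The constants $\delta\in(0,1)$, $K\ge1$ and $\kappa>0$ are fixed.

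Let $W$ and $M$ be row-stochastic $n\times n$ matrices with zero diagonal. In the model of \cite{ye}, the private opinion $y_i$ and the expressed opinion $\hat y_i$ obey
\begin{align*}
y_i(t+1)&=\lambda_i\,(W\hat y(t))_i+(1-\lambda_i)u_i,\\
\hat y_i(t+1)&=\phi_i\,y_i(t+1)+(1-\phi_i)(M\hat y(t))_i .
\end{align*}
Here $u_i=y_i(0)$ is the initial opinion, $\lambda_i$ is the susceptibility, $1-\lambda_i$ is the stubbornness and $\phi_i$ is the resilience. We call $\theta_i=(u_i,\lambda_i,\phi_i)$ the \emph{type} of $i$.

\begin{assumption}\label{as:types}
The types are independent, with a common unknown law $\mu$ on $\Theta=[0,1]\times[0,1-\delta]\times[\delta,1]$.
\end{assumption}

The three components of a type may depend on one another arbitrarily.

\begin{remark}
The model in \cite{ye} also has self-weights $w_{ii},m_{ii}<1$. The steady state is unchanged if these are removed, the rows are renormalised, and $\lambda_i,\phi_i$ are replaced by
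\[
\frac{\lambda_i(1-w_{ii})}{1-\lambda_iw_{ii}}\le\lambda_i,\qquad \frac{\phi_i}{1-(1-\phi_i)m_{ii}}\ge\phi_i .
\]
All our assumptions refer to these effective quantities. In particular, unknown self-weights may be drawn as part of the type.
\end{remark}

\subsection{The Steady State}

The dynamics contract the maximum norm by the factor $\rho=1-\delta^2$. Denote the limits by $y^*$ and $x=\hat y^*$, both in $[0,1]^n$. Define
\[
\gamma=\frac{\E[\phi(1-\lambda)u]}{\E[\phi(1-\lambda)]},\qquad \xi_i=\phi_i(1-\lambda_i)(u_i-\gamma),\qquad \beta_i=(\phi_i\lambda_i,\,1-\phi_i).
\]
Then $\E\xi=0$, and $\beta_i$ lies in $\mathcal B=\{b\in\R^2: b\ge0,\ b_1+b_2\le\rho\}$. Put $\sigma^2=\E\xi^2$, $X_i=\gamma+\xi_i$, $z_i=x_i-\gamma$ and $s_i=((Wz)_i,(Mz)_i)$. The steady-state equations become
\begin{equation}\label{eq:ss}
x_i=X_i+\beta_i\cdot s_i,\qquad y_i^*=\gamma+\xi_i/\phi_i+\lambda_i s_{i,1}.
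\end{equation}
Thus $X_i$ is what $i$ would say if all neighbours expressed $\gamma$, and $\beta_i$ holds the two \emph{response coefficients} of $i$.

The observer sees $x$, $W$ and $M$, and knows $\delta$. Let $F_n$ be the empirical distribution of $y_1^*,\dots,y_n^*$. The minimax errors are
\[
\Rm=\inf_{\hat a}\sup_\mu\E\,|\hat a-\av{y^*}|,\qquad
\Rl=\inf_{\hat F}\sup_\mu\E\,\mathcal W(\hat F,F_n),
\]
where the infima range over all estimators and the suprema over all laws on $\Theta$.

\subsection{The Networks}

Write $A(b)=I-b_1W-b_2M$ and $N(b)=A(b)^{-1}$.

\begin{assumption}\label{as:degree}
Every row and column of $W+M$ has at most $d$ nonzero entries, and every entry of $W$ and $M$ is at most $K/d$.
\end{assumption}

\begin{assumption}\label{as:net}
\textup{(i)} $n^{-1}\sum_i\|W_i-M_i\|_1\ge\kappa$.
\textup{(ii)} The column sums of $N(b)$ are bounded, uniformly in $n$ and $b\in\mathcal B$.
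\textup{(iii)} Uniformly in $b\in\mathcal B$ and in unit vectors $a\in\R^2$,
\[
\tr\big[((a_1W+a_2M)N(b))^2\big]\ge-o(n/d).
\]
\end{assumption}

Part (i) says that people weigh their neighbours differently when forming a view and when deciding what to say. Part (ii), standard in spatial econometrics \cite{lee}, bounds each individual's total influence. Part (iii) limits antisymmetric feedback around short cycles.

\begin{lemma}\label{lem:examples}
Parts \textup{(ii)} and \textup{(iii)} hold whenever $W$ and $M$ are symmetric. Alternatively, take any undirected $d$-regular graph with $d/\log n\to\infty$. Let $M$ be uniform on neighbours, and form $W$ by normalising independent uniform $(0,1)$ weights on the directed edges. Then Assumptions~\ref{as:degree} and~\ref{as:net} hold, with $K=4$ and $\kappa=1/4$, with probability tending to one.
\end{lemma}

The second example combines the uniform conformity weights suggested in \cite{ye} with the way influence weights are generated there.

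\section{Analysis of the Estimation Problem}\label{sec:main}

\subsection{Recovering the Private Opinions}

Let $q=(1-\sqrt\delta)/(1+\sqrt\delta)$.

\begin{theorem}[Minimax Error]\label{thm:main}
Suppose Assumption~\ref{as:types} holds. There are constants $c_\delta,C_\delta>0$, depending only on $\delta$, such that the following holds for every integer $k\ge1$.
\begin{enumerate}
\item[\textup{(a)}] If Assumptions~\ref{as:degree} and~\ref{as:net} hold and $n/d^k\to\infty$, then
\[
\limsup\Rm\le2q^{k+1},\qquad \limsup\Rl\le C_\delta/k .
\]
\item[\textup{(b)}] If the entries of $M$ are at most $K/d$ and $n/d^{k+1}\to0$, then, for any $W$,
\[
\liminf\Rm\ge\sqrt\delta\,q^{k+1},\qquad \liminf\Rl\ge c_\delta/k .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Consistent Recovery]\label{cor:iff}
Under Assumptions~\ref{as:types}--\ref{as:net}, each of $\Rm$ and $\Rl$ tends to zero if and only if $\log d/\log n\to0$.
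\end{corollary}

On these networks the attainable accuracy is governed, up to constants, by the single number $\log n/\log d$. For example, if $\delta=1/4$ and $d^3\ll n\ll d^4$, the limiting error for the mean private opinion lies between $1/162$ and $2/81$. If the degree is polylogarithmic, the whole distribution of private opinions is recovered, including its variance, which measures the hidden disagreement.

\begin{corollary}[Global Public Opinion]\label{cor:global}
Suppose Assumption~\ref{as:types} holds and $M_{il}=1/(n-1)$ for all $l\ne i$. Then, for any $W$, $\liminf\Rm\ge\sqrt\delta\,q^2$ and $\liminf\Rl\ge c_\delta$.
\end{corollary}

When everyone faces the same public opinion, the observer cannot see how people would respond to a different one. Local public opinions differ by chance, and these small differences carry the information.

\subsection{A Threshold for Each Order of Moments}

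Call $\mom_{p,\alpha}=\E[X^p\beta^\alpha]$, for an integer $p\ge0$, a \emph{moment of order} $|\alpha|$. The histogram of expressed opinions reveals the moments of order zero. By \eqref{eq:ss}, private opinion involves $1/\phi$, and hence moments of all orders.

Regressing $x_i^p$ on $s_i$ does not estimate them. The variance of $s_i$ is of order $1/d$, and so is the contribution to $s_i$ of $i$'s own opinion, returned by the neighbours. We use the following three steps instead. They involve only the observable quantities $\tilde x_i=x_i-\av x$, $\tilde s_i=s_i-\av s$ and $\hat\sigma^2=\av{\tilde x^2}$. Write $W^{(1)}=W$ and $W^{(2)}=M$.

\emph{Step 1.} Let $\hat\beta$ minimise over $\mathcal B$ the function
\[
L(b)=\frac d2\av{(\tilde x-b\cdot\tilde s)^2}-\frac dn\,\hat\sigma^2\log\det A(b).
\]

\emph{Step 2.} Put $\hat e_i=\tilde x_i-\hat\beta\cdot\tilde s_i$ and $\hat V^{(a)}=W^{(a)}A(\hat\beta)^\top$. For $|\alpha|=j$, let $a_1,\dots,a_j$ consist of $\alpha_1$ ones and $\alpha_2$ twos, and set
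\begin{equation}\label{eq:Z}
\hat Z_i^\alpha=d^j\sideset{}{'}\sum_{l_1,\dots,l_j}\ \prod_{t=1}^j\hat V^{(a_t)}_{il_t}\hat e_{l_t},\qquad \hat Z_i^0=1 .
\end{equation}
The prime means that $i,l_1,\dots,l_j$ are distinct.

\emph{Step 3.} Find the polynomial $\hat g_p$ on $\R^2$, of degree at most $k$, that solves the linear system
\begin{equation}\label{eq:IV}
\av{\hat Z^\alpha\,(x^p-\hat g_p(\tilde s))}=0\qquad(|\alpha|\le k).
\end{equation}
Take $\hat g_p=0$ if the system is singular. Let $\hat\mom_{p,\alpha}$ be the coefficient of $s^\alpha$ in $\hat g_{p+|\alpha|}$, multiplied by $\alpha!\,p!/(p+|\alpha|)!$.

For the converse, call $\mu_0,\mu_1$ a \emph{regular pair} if the corresponding laws of $(X,\beta)$ have densities $f_0,f_1$ with respect to $dX\,\nu(d\beta)$, for some probability measure $\nu$, such that:
\begin{itemize}
\item $f_0,f_1$ are smooth in $X\in\R$, with each derivative bounded uniformly in $\beta$;
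\item $f_0/C\le f_1\le Cf_0$ for some constant $C$;
\item $f_0=f_1$ for $X$ outside a compact set on which the density of $X$ is positive.
\end{itemize}

\begin{theorem}[Sharp Thresholds]\label{thm:mom}
Suppose Assumption~\ref{as:types} holds.
\begin{enumerate}
\item[\textup{(a)}] Let $k\ge1$, let Assumptions~\ref{as:degree} and~\ref{as:net} hold, and let $n/d^k\to\infty$. For each $p\ge0$ and $|\alpha|\le k$, uniformly over laws with $\sigma$ bounded away from zero,
\[
\hat\mom_{p,\alpha}-\mom_{p,\alpha}=O_P\big(d^{-1/2}+\sqrt{d^k/n}\big).
\]
\item[\textup{(b)}] Let $k\ge0$ and let the entries of $W$ and $M$ be at most $K/d$. If all moments of order at most $k$ agree for a fixed regular pair, then the two laws of $x$ are at total variation distance $O(\sqrt{n/d^{k+1}})$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} constructs regular pairs that agree up to order $k$ and differ at order $k+1$. The exponent in (a) therefore cannot be improved for any $k$. Each further order of information about how people respond costs a factor $d$ in population size.

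\section{Application to Asch's Yielding Individuals}\label{sec:asch}

Asch distinguished a \emph{distortion of action}, in which a subject only pretends to agree, from a \emph{distortion of judgment}, in which the subject is persuaded. In \cite{ye} the first corresponds to low $\lambda$ and low $\phi$, and the second to high $\lambda$.

Consider two populations. In both, an individual has type $(0,0,1)$ with probability one half. The others start from the opinion $1$ and yield. In the first population they have type $(1,0,\delta)$ and keep their private view. In the second they have type $(1,1-\delta,1)$ and speak honestly. In both, the mean expressed opinion tends to $\gamma=\delta/(1+\delta)$. The mean private opinion tends to $1/2$ in the first and to $\gamma$ in the second.

The populations differ in $\E[1-\phi]$, a moment of order one. Under Assumptions~\ref{as:degree} and~\ref{as:net}, one snapshot therefore separates them as soon as $n\gg d$. The next result shows what happens when part (i) of Assumption~\ref{as:net} fails completely.

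\begin{theorem}[Equal Weights]\label{thm:equal}
Suppose that $M=W$ and that Assumptions~\ref{as:types} and~\ref{as:degree} hold.
\begin{enumerate}
\item[\textup{(a)}] The two populations above give the same law of $x$. Both $\liminf\Rm$ and $\liminf\Rl$ are at least $(1-\delta)/(4+4\delta)$.
\item[\textup{(b)}] Suppose also that Assumption~\ref{as:net}\textup{(ii)} holds. Under the respective conditions on $n$ and $d$, the bounds of Theorem~\ref{thm:main} hold for the mean and the empirical distribution of the initial opinions $u_i$, with $\delta$ replaced by $\delta^2$ throughout.
\end{enumerate}
\end{theorem}

With equal weights and $d=n^{o(1)}$, the observer can thus learn what the population believed before the discussion, but cannot learn whether those who yielded were persuaded. The upper bounds in (b) apply in particular to the Friedkin--Johnsen model \cite{fj}, where $\phi_i=1$, with unknown heterogeneous stubbornness.

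\section{Conclusions}\label{sec:con}

For independent types on the networks considered here, one snapshot of expressed opinions reveals the moments of order $k$ when $n\gg d^k$ and in general hides them when $n\ll d^k$. This determines the minimax errors for private opinion up to constants. The results are asymptotic in the degree and need known weights. They do not cover bounded or heavy-tailed degrees, or types that are correlated along edges. We have not determined how far parts (ii) and (iii) of Assumption~\ref{as:net} can be weakened.

\appendix
\section{Preliminaries}

Constants $c,C$ may depend on $\delta,K,\kappa$, on the bound in Assumption~\ref{as:net}(ii), and on fixed integers such as $k$ and $p$. They do not depend on $n$ or $d$, nor on $\mu$ unless stated. We use four classical facts.
\begin{itemize}
\item \emph{Schwarz's lemma.} If $\Phi$ is holomorphic and bounded by $C$ on the polydisc $\{t\in\mathbb C^m:|t_l|<R\}$, and vanishes whenever some $t_l=0$, then $|\Phi(t)|\le C\prod_l(|t_l|/R)$.
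\item \emph{The Efron--Stein inequality.} The variance of a function of independent variables is at most half the sum, over the variables, of the mean squared change caused by resampling that variable.
\item \emph{Jackson's theorem.} A $1$-Lipschitz function on an interval of length at most one is uniformly within $C_0/k$ of a polynomial of degree at most $k$, where $C_0$ is absolute.
\item \emph{Le Cam's bound.} Suppose two laws of the data are at total variation distance $o(1)$, and the targets converge in mean to points at distance $D$. Then every estimator has expected error at least $D/2-o(1)$ under one of the laws.
\end{itemize}

\subsection{Flat Forms and Residuals}

A deterministic vector $v$ is \emph{flat} if $\|v\|_1\le C$ and $\|v\|_\infty\le C/d$. A matrix is flat if all its rows and columns are. A \emph{flat polynomial} is a linear combination of products of a bounded number of forms $v^\top z$ with $v$ flat, whose coefficients have bounded absolute sum. The empty product is allowed. Since $\|z\|_\infty\le1$, flat polynomials are bounded.

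A \emph{residual at $i$} is a variable $F(\theta_i,s_i)$, where $F(\theta,s)$ is a polynomial in $s$ of bounded degree with bounded coefficients, and $\int F(\theta,s)\,\mu(d\theta)=0$ for every fixed $s$. With $\bar\beta=\E\beta$ and $g_p(s)=\E(X+\beta\cdot s)^p$, three examples are
\[
\xi_i,\qquad e_i=\xi_i+(\beta_i-\bar\beta)\cdot s_i,\qquad R_i=x_i^p-g_p(s_i).
\]
Write $A=A(\bar\beta)$ and $N=N(\bar\beta)$. By \eqref{eq:ss}, $e=Az$ and $z=Ne$.

\subsection{Supporting Lemmas}

The three lemmas below assume only Assumption~\ref{as:types} and that the entries of $W$ and $M$ are at most $K/d$.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $J$ be a set of nodes of bounded size, and let $F_l$ be a residual at $l$ for each $l\in J$. Let $Y$ be a flat polynomial whose coefficients may depend on the types outside $J$. Then
\[
\Big|\E\Big[Y\prod_{l\in J}F_l\Big]\Big|\le Cd^{-|J|}.
\]
Moreover, for every flat $v$ and fixed $m$,
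\begin{equation}\label{eq:small}
\|v^\top e\|_{L^m}+\|v^\top z\|_{L^m}\le Cd^{-1/2}.
\end{equation}
\end{lemma}

Let $U^{(1)},\dots,U^{(j)}$ be flat matrices and let $Y_{i,l}$ be flat polynomials with deterministic coefficients. A \emph{star sum} with root $i$ and $j\ge0$ leaves is
\[
S_i=d^j\sideset{}{'}\sum_{l=(l_1,\dots,l_j)}Y_{i,l}\prod_{t=1}^jU^{(t)}_{il_t}e_{l_t}.
\]

\begin{lemma}\label{lem:star}
Suppose $\|Y_{i,l}\|_{L^2}\le C\eta$ for all $i,l$, where $\eta\ge d^{-1/2}$. Let $F_i$ be a residual at $i$ for each $i$. Then
\begin{align}
\|S_i\|_{L^2}&\le C\eta\,d^{j/2},\label{eq:s1}\\
\|\av S\|_{L^2}&\le C\big(1+\eta\sqrt{d^{j+1}/n}\big),\label{eq:s2}\\
\|\av{FS}\|_{L^2}&\le C\big(1/d+\eta\sqrt{d^j/n}\big).\label{eq:s3}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:lln}
Suppose $d/n\to0$, all $Y_{i,l}=1$, and the matrices $H^{(t)}$ are flat. With $\per$ denoting the permanent of a $j\times j$ matrix,
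\begin{align*}
\frac1n\sum_iS_i\prod_{t=1}^j(H^{(t)}e)_i&=\frac{\sigma^{2j}}n\sum_i\per\big[d\,U_i^{(t)}\cdot H_i^{(t')}\big]_{t,t'}+o_P(1),\\
d\,\av{(H^{(1)}e)(H^{(2)}e)}&=\frac{\sigma^2}n\sum_id\,H_i^{(1)}\cdot H_i^{(2)}+o_P(1).
\end{align*}
\end{lemma}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:examples}}

Put $D=a_1W+a_2M$. If $W$ and $M$ are symmetric, then $N(b)$ is symmetric and positive definite, with row sums at most $1/(1-\rho)$. This gives (ii). Also $\tr[(DN(b))^2]$ is the squared Frobenius norm of $N(b)^{1/2}DN(b)^{1/2}$, which gives (iii).

In the random example, Hoeffding's inequality shows that all unnormalised row sums exceed $d/4$ with probability tending to one. Condition on this. The rows remain independent, $\E W=M$ by exchangeability, and the entries are at most $4/d$. A second use of Hoeffding's inequality bounds all column sums of $W$ by $1+o(1)$ with probability tending to one, which gives (ii). The law of large numbers gives $n^{-1}\sum_i\|W_i-M_i\|_1\to1/2$ in probability, and hence (i).

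For (iii), let $P$ be a fixed product of $m\ge2$ factors, each equal to $W$ or $M$, and expand $\tr P$ over closed walks. Walks that repeat a vertex have total weight $O(m^2n/d^2)$. By independence of the rows, every other walk has the same expected weight as in $\tr M^m$. Resampling a row changes $\tr P$ by $O(m/d)$. By Efron--Stein, $(d/n)(\tr P-\tr M^m)\to0$ in probability. Since $0\le(d/n)\tr P\le4$, the Neumann series for $(d/n)\tr[(DN(b))^2]$ converges uniformly. We may therefore replace $W$ by $M$ at a uniform cost $o_P(1)$. The result is $(d/n)(a_1+a_2)^2$ times the trace of an entrywise nonnegative matrix. \qed

\subsection{Proof of Lemma~\ref{lem:dec}}

Let $B$ be the random matrix with rows $B_i=\beta_{i,1}W_i+\beta_{i,2}M_i$, so that $z=\xi+Bz$. Its entries are at most $K/d$ and its row sums are at most $\rho$.

Condition on the types outside $J$. For $\zeta\in\mathbb C^J$, let $z(\zeta)$ equal $\zeta$ on $J$ and satisfy $z_i=\xi_i+B_iz$ off $J$. Then
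\begin{equation}\label{eq:cavity}
z(\zeta)=z(0)+\sum_{l\in J}\zeta_l\,w^l ,
\end{equation}
where $z(0)$ and the vectors $w^l\ge0$ do not depend on the types in $J$, and $\|z(0)\|_\infty\le1$. The largest entry $\omega$ of $w^l$ off $J$ satisfies $\omega\le K/d+\rho\omega$. Hence $|v^\top w^l|\le C/d$ for every flat $v$.

For $t\in\mathbb C^J$, consider the equations
\[
\zeta_l=t_l\big(\xi_l+B_l\,z(\zeta)\big),\qquad l\in J .
\]
If all $|t_l|<cd$ with $c$ small, the right side is a contraction with constant at most $1/2$. The solution $\zeta(t)$ is then holomorphic and $\|\zeta(t)\|_\infty\le Cd$. By \eqref{eq:cavity}, every flat form is bounded at $z(\zeta(t))$.

Let $\Phi(t)$ be the expectation, over the types in $J$, of $Y\prod_lF_l$ evaluated at $z(\zeta(t))$. It is holomorphic and bounded by $C$ on this polydisc, and $\Phi(1,\dots,1)$ is the conditional expectation we want. If $t_l=0$, then $\theta_l$ does not occur in the equations. It enters the product only as the first argument of $F_l$, so integrating over $\theta_l$ gives $\Phi(t)=0$. Schwarz's lemma yields $|\Phi(1,\dots,1)|\le C(cd)^{-|J|}$.

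For \eqref{eq:small}, take $m$ even, expand $\E(v^\top e)^m$, and group equal indices. An index that occurs $b\ge2$ times contributes at most $C\sum_l|v_l|^b\le Cd^{-b/2}$. Apply the first part with $J$ the set of indices that occur once, absorbing the other factors into $Y$. Each index in $J$ then contributes at most $C\|v\|_1/d$. The total is $O(d^{-m/2})$. Finally, $v^\top z=v^\top Ne$, and $v^\top N=v^\top+v^\top N(I-A)$ is flat. \qed

\subsection{Proof of Lemma~\ref{lem:star}}

We treat \eqref{eq:s2} and \eqref{eq:s3} together. A star carries $m=j$ residuals in the first case and $m=j+1$ in the second, all at distinct nodes. Expand the second moment as a sum over pairs of stars. Suppose the two stars have exactly $h$ residual nodes in common. Lemma~\ref{lem:dec}, applied to the other residual nodes, bounds the expectation by $Cd^{-2(m-h)}$. If $h=m$, Cauchy--Schwarz gives the bound $C\eta^2$ instead.

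The matrices $dU^{(t)}$ have bounded entries, and absolute row and column sums $O(d)$. Pairs with $h=0$ therefore have total absolute weight $O(n^2d^{2j})$. For $h\ge1$ there are boundedly many ways to glue the stars at their common residual nodes. Each gives a connected graph on $2j+2-h$ vertices. Summing along a spanning tree bounds its total weight by $Cnd^{2j+1-h}$. After division by $n^2$, the second moment is at most
\[
Cd^{2j-2m}+\frac Cn\sum_{h=1}^{m-1}d^{2j+1-2m+h}+\frac Cn\eta^2d^{2j+1-m}.
\]
The last term dominates the middle sum because $\eta^2\ge1/d$. This proves both bounds.

For \eqref{eq:s1} the root is fixed. Pairs with $h$ common leaves have total weight $O(d^{2j-h})$. They contribute $O(d^h)$ if $h<j$, and $O(\eta^2d^j)$ if $h=j$. \qed

\subsection{Proof of Lemma~\ref{lem:lln}}

Let $S_i^\circ$ be $S_i$ with $e$ replaced by $\xi$, and expand $\E(S_i-S_i^\circ)^2$ as in the proof of \eqref{eq:s1}. Since $\xi_l$ is also a residual, pairs with fewer than $j$ common leaves contribute $O(d^{j-1})$. So do the remaining pairs, because $\|e_l-\xi_l\|_{L^2}\le Cd^{-1/2}$ by \eqref{eq:small}. The same computation gives $\|v^\top(e-\xi)\|_{L^2}\le C/d$ for flat $v$. For fixed even $m$ we have $\|S_i^\circ\|_{L^m}\le Cd^{j/2}$ and $\|v^\top\xi\|_{L^m}\le Cd^{-1/2}$, since every index in a nonzero term of the expanded moment occurs at least twice. By H\"older's inequality, replacing $e$ by $\xi$ changes either left side by $O(d^{-1/2})$ in $L^1$.

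The $\xi_l$ are independent and centred. In the expectation of $S_i^\circ\prod_t(H^{(t)}\xi)_i$, the $j$ distinct leaves must be matched bijectively with the $j$ linear forms. This gives the stated permanent, up to an error $O(1/d)$ from the distinctness restriction. The expectation in the second statement is immediate.

Resampling $\xi_l$ changes the $i$th summand of either average by at most $C\sqrt d\sum_t(|U^{(t)}_{il}|+|H^{(t)}_{il}|)$ in $L^2$. Column sums are bounded, so the average changes by $O(\sqrt d/n)$. By Efron--Stein, its variance is $O(d/n)$. \qed

\subsection{Proof of Theorem~\ref{thm:mom}(a)}

Here constants may also depend on the lower bound for $\sigma$. Put
\[
\varepsilon=1/d+n^{-1/2},\qquad r_0=\sqrt{d^k/n},\qquad r=d^{-1/2}+r_0,
\]
so that $\sqrt d\,\varepsilon\le r\to0$. By Assumptions~\ref{as:degree} and~\ref{as:net}(ii), the matrices $H^{(a)}=W^{(a)}N$, $V^{(a)}=W^{(a)}A^\top$ and $W^{(a)}W^{(a')\top}$ are flat. Note that $s_{i,a}=(H^{(a)}e)_i$.

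\emph{Simple averages.} Let $w$ be a deterministic vector with bounded entries. By \eqref{eq:s3} with $j=0$, $\av{wF}=O_P(\varepsilon)$ for any residuals $F_i$. The average of $w_is_{i,a}$ is $\av{(H^{(a)\top}w)e}$, which is of this form. Monomials of degree at least two in $s_i$ have absolute mean $O(1/d)$ by \eqref{eq:small}. Thus
\begin{equation}\label{eq:avg}
\av{wF}=O_P(\varepsilon),\qquad \av{ws^\alpha}=O_P(\varepsilon)\quad(\alpha\ne0).
\end{equation}
Each of $e_i^2$ and $z_i^2$ is the sum of $\sigma^2$, a residual, and a deterministic polynomial in $s_i$ without constant term. Also $z_i=e_i+\bar\beta\cdot s_i$. Hence
\begin{equation}\label{eq:var}
\av{we^2}=\sigma^2\av w+O_P(\varepsilon),\qquad \av x=\gamma+O_P(\varepsilon),\qquad \hat\sigma^2=\sigma^2+O_P(\varepsilon).
\end{equation}
These bounds do not use the lower bound for $\sigma$.

\emph{Nondegeneracy.} Let $G_i$ be the $2\times2$ matrix with entries $d\,W_i^{(a)}\cdot W_i^{(a')}$. For a unit vector $a\in\R^2$ put $v=a_1W_i+a_2M_i$. Then $\|v\|_1\ge|a_1+a_2|$ and $\|v\|_1\ge\|a\|_\infty\|W_i-M_i\|_1-|a_1+a_2|$. Since $v$ has at most $d$ nonzero entries, $d\|v\|_2^2\ge\|v\|_1^2\ge\|W_i-M_i\|_1^2/8$. By Jensen's inequality,
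\begin{equation}\label{eq:gram}
\av{\lambda_{\min}(G)^j}\ge(\kappa^2/8)^j\qquad(j\ge1).
\end{equation}

\emph{Step 1.} The second derivative of $L$ in the unit direction $a$ is
\[
d\av{(a\cdot\tilde s)^2}+\frac dn\hat\sigma^2\tr[(DN(b))^2],\qquad D=a_1W+a_2M .
\]
By Lemma~\ref{lem:lln} and \eqref{eq:avg}, the first term is $\sigma^2n^{-1}\sum_id\|D_iN\|_2^2+o_P(1)$. We have $\|D_iN\|_2\ge\|D_i\|_2/\|A\|_2$ and $\|A\|_2\le1+\sqrt K$. By \eqref{eq:gram} and Assumption~\ref{as:net}(iii), $L$ is $c$-strongly convex on $\mathcal B$ with probability tending to one.

Component $a\in\{1,2\}$ of the gradient at $\bar\beta$ is
\[
-\frac dn\sum_i\sum_{l\ne i}H^{(a)}_{il}e_ie_l+\frac1n\sum_idH^{(a)}_{ii}(\hat\sigma^2-e_i^2)+d\av e\av{H^{(a)}e}.
\]
By \eqref{eq:s3}, \eqref{eq:var} and \eqref{eq:avg} respectively, each term is $O_P(1/d+\sqrt{d/n})$. Strong convexity gives the same bound for $\Delta=\hat\beta-\bar\beta$. We can write $\hat e_l=e_l-\Delta\cdot s_l+\Delta_0$ with $\Delta_0=\Delta\cdot\av s-\av e=O_P(\varepsilon)$. In terms of $r_0$,
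\begin{equation}\label{eq:Delta}
d|\Delta|=O_P(1+r_0d^{(3-k)/2}),\qquad d|\Delta_0|=O_P(1+r_0d^{(2-k)/2}).
\end{equation}

\emph{Step 2.} Fix $\alpha$ with $1\le j=|\alpha|\le k$, and let $Z^\alpha$ be \eqref{eq:Z} with $V,e$ in place of $\hat V,\hat e$. Substitute the formula for $\hat e_l$ and $\hat V^{(a)}=V^{(a)}-\sum_{a'=1}^2\Delta_{a'}W^{(a)}W^{(a')\top}$ into \eqref{eq:Z}, and multiply out. In a given term, let $h$ leaves carry a component of $s_l$ and let $h'$ leaves carry $\Delta_0$. Summing over these leaves first produces a flat polynomial $Y_{i,l}$. Thus $\hat Z_i^\alpha$ is a sum of boundedly many terms
\begin{equation}\label{eq:terms}
O\big((d|\Delta|)^h(d|\Delta_0|)^{h'}\big)\,S_i ,
\end{equation}
where the prefactor does not depend on $i$ and $S_i$ is a star sum with $j-h-h'$ leaves. By \eqref{eq:small} we can take $\eta=d^{-1/2}$ if $h\ge1$, and $\eta=1$ otherwise. The terms with $h=h'=0$, other than $Z_i^\alpha$, have an extra factor $O(|\Delta|)$. We draw four conclusions.

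(1) We have $\av{\hat Z^\alpha R}=O_P(r)$. Indeed, by \eqref{eq:s3} each term \eqref{eq:terms} contributes its prefactor times $O_P(1/d+\eta r_0d^{-(h+h')/2})$. For $k\ge3$ the prefactors are $O_P(1)$ by \eqref{eq:Delta}. For $k=2$ the contribution is of order $(1+r_0d^{h/2})(1/d+r_0d^{-h/2})$ with $h\le2$. For $k=1$ the cases $h=1$ and $h'=1$ give $(1+r_0d)(1+r_0)/d$ and $(1+r_0\sqrt d)(1/d+r_0/\sqrt d)$. All these are $O(r)$.

(2) We have
\begin{equation}\label{eq:close}
\av{(\hat Z^\alpha-Z^\alpha)^2}^{1/2}=O_P(d^{j/2}\sqrt d\,\varepsilon).
\end{equation}
By \eqref{eq:s1}, a term \eqref{eq:terms} has root mean square of order $d^{j/2}\eta(\sqrt d|\Delta|)^h(\sqrt d|\Delta_0|)^{h'}$. Both $|\Delta|$ and $\sqrt d|\Delta_0|$ are $O_P(\sqrt d\,\varepsilon)$. If $h\ge2$, then $k\ge2$ and $\sqrt d|\Delta|=O_P(1)$. This proves \eqref{eq:close}. By \eqref{eq:small}, \eqref{eq:s1} and Cauchy--Schwarz, it follows that $\av{\hat Z^\alpha s^{\alpha'}}=O_P(d^{-1/2})$ when $|\alpha'|>j$.

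(3) We have $\av{\hat Z^\alpha}=O_P(\sqrt d)$, and $\av{\hat Z^\alpha s^{\alpha'}}=O_P(1)$ when $1\le|\alpha'|<j$. For any single star sum with at most $k$ leaves these bounds follow from \eqref{eq:s2}, because absorbing $s_i^{\alpha'}$ into $Y_{i,l}$ allows $\eta=d^{-1/2}$. This settles $k\ge3$, where the prefactors are $O_P(1)$. For $k\le2$, apply the bounds to $Z^\alpha$ and use \eqref{eq:close} with Cauchy--Schwarz, noting that $\varepsilon=O(1/d)$ when $j=2$.

(4) For $|\alpha'|=j$, \eqref{eq:close} lets us replace $\hat Z^\alpha$ by $Z^\alpha$ at a cost $o_P(1)$. Since $V^{(a)}H^{(a')\top}=W^{(a)}W^{(a')\top}$, Lemma~\ref{lem:lln} gives
\[
\av{\hat Z^\alpha s^{\alpha'}}=\frac{\sigma^{2j}}n\sum_i\per\big[(G_i)_{a_ta'_{t'}}\big]_{t,t'}+o_P(1).
\]
The permanent equals $j!\,v_\alpha^\top G_i^{\otimes j}v_{\alpha'}$, where $v_\alpha$ is the symmetrised tensor product of the basis vectors numbered $a_1,\dots,a_j$. The $v_\alpha$ are orthogonal and $j!\|v_\alpha\|^2=\alpha!\ge1$. By \eqref{eq:gram}, the block indexed by $|\alpha|=|\alpha'|=j$ is within $o_P(1)$ of a symmetric matrix with eigenvalues at least $(\sigma^2\kappa^2/8)^j$.

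\emph{Step 3.} For $|\alpha|\le k$, let $c_\alpha$ be the coefficient of $s^\alpha$ in $\hat g_p(s-\av s)-g_p(s)$. By (1), (2) and \eqref{eq:avg}, the system \eqref{eq:IV} is equivalent to
\[
\sum_{|\alpha'|\le k}\av{\hat Z^\alpha s^{\alpha'}}\,c_{\alpha'}=b_\alpha,\qquad b_0=O_P(\varepsilon),\quad b_\alpha=O_P(r)\ \ (\alpha\ne0),
\]
where $b_\alpha$ collects $\av{\hat Z^\alpha R}$ and the terms of $g_p$ of degree above $k$. Eliminate $c_0$ using the equation for $\alpha=0$. By \eqref{eq:avg} and (3), this changes the other matrix entries and right sides by $O_P(\sqrt d\,\varepsilon)=O_P(r)$. By (2)--(4), the remaining matrix is within $o_P(1)$ of a block triangular matrix whose entries, and the inverses of whose diagonal blocks, are $O_P(1)$. The system is therefore nonsingular with probability tending to one, and every $c_\alpha=O_P(r)$. Undoing the shift by $\av s$ changes the coefficients by $O_P(\varepsilon)$. The multinomial expansion of $g_p$ finishes the proof. \qed

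\subsection{Proof of Theorem~\ref{thm:mom}(b)}

Here constants may depend on the pair, and we may assume $n\le d^{k+1}$. Let $\mu_t=(1-t)\mu_0+t\mu_1$ and $f_t=(1-t)f_0+tf_1$. The moments of order zero agree, so $\gamma=\E X$ and the density $f$ of $X$ are the same for all $t\in[0,1]$.

Condition on all types except $\theta_i$. By \eqref{eq:cavity} with $J=\{i\}$, the vector $x$ is an affine function of $x_i$. In particular $s_i$ is affine in $x_i$, with a slope $\tau_i\in\R^2$ satisfying $|\tau_i|\le C/d$. Since $X_i=x_i-\beta_i\cdot s_i$, the conditional density of $x_i$ is $Q_t(x_i,s_i,\tau_i)$, where
\[
Q_t(v,s,\tau)=\int f_t(v-\beta\cdot s,\beta)\,(1-\beta\cdot\tau)\,\nu(d\beta).
\]
Put $\psi=(Q_1-Q_0)/Q_t$, with $0/0=0$, and $\psi_i=\psi(x_i,s_i,\tau_i)$. Regularity makes $\psi_i$ bounded, and its integral over $\theta_i$ is zero. Differentiating the product measure gives, for any event $E$ determined by $x$,
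\[
\frac{d}{dt}\mathbb P_t(E)=\E_t\Big[\mathbf 1_E\sum_i\psi_i\Big].
\]
It suffices to show that $\E_t(\sum_i\psi_i)^2\le Cn/d^{k+1}$, uniformly in $t$.

Equality of the moments and compactness of the supports imply $\int\beta^\alpha(f_1-f_0)(v,\beta)\,\nu(d\beta)=0$ for all $v$ and all $|\alpha|\le k$. Hence all derivatives of $Q_1-Q_0$ in $(s,\tau)$ of order at most $k$ vanish at $(s,\tau)=0$. Consider the convex region $|s|+|\tau|\le c_0$, with $c_0$ a small constant. There $Q_1-Q_0$ is supported where $v$ is close to the compact set in the definition of regularity, and for such $v$ we have $Q_t\ge f(v)-Cc_0\ge c$. Throughout this region, therefore,
\begin{equation}\label{eq:psi}
|\psi|\le C(|s|+|\tau|)^{k+1},\qquad|\nabla\psi|\le C(|s|+|\tau|)^k .
\end{equation}
By \eqref{eq:small}, $\mathbb P_t(|s_i|>c_0/2)=O(d^{-m})$ for every fixed $m$, and so $\E_t\psi_i^2\le Cd^{-k-1}$.

Now resample $\theta_l$ for some $l\ne i$. This changes $z$ by a bounded multiple of column $l$ of $(I-B)^{-1}$. It changes $w^i$ by a bounded multiple of column $l$ of $(I-B')^{-1}$, where $B'$ is $B$ with row $i$ set to zero, and $0\le(I-B')^{-1}\le(I-B)^{-1}$. So $(x_i,s_i,\tau_i)$ changes by at most $CT_{il}$, where $T=(I+W+M)(I-B)^{-1}$. The matrix $T$ has bounded row sums and off-diagonal entries $O(1/d)$. Thus $\sum_{l\ne i}T_{il}^2\le C/d$ for every realisation of the types.

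Let $\Pi_l$ be the operator that subtracts from a variable its integral over $\theta_l$. By \eqref{eq:psi} and \eqref{eq:small},
\[
\sum_{l\ne i}\E_t(\Pi_l\psi_i)^2\le\frac Cd\,\E_t(|s_i|+1/d)^{2k}+Cn\,\mathbb P_t(|s_i|>c_0/2)\le Cd^{-k-1}.
\]
The $\Pi_l$ are commuting orthogonal projections, and $\Pi_i\psi_i=\psi_i$. Hence $\E_t[\psi_i\psi_l]=\E_t[(\Pi_l\psi_i)(\Pi_i\psi_l)]$, and
\[
\E_t\Big(\sum_i\psi_i\Big)^2\le\sum_i\E_t\psi_i^2+\sum_i\sum_{l\ne i}\E_t(\Pi_l\psi_i)^2\le\frac{Cn}{d^{k+1}},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollaries~\ref{cor:iff} and~\ref{cor:global}}\label{app:main}

Let $F_\mu$ be the law of $\gamma+\xi/\phi$. When all weights are at most $K/d$, \eqref{eq:ss} and \eqref{eq:small} give $\E\,\mathcal W(F_n,F_\mu)\le C(d^{-1/2}+n^{-1/2})$. We may therefore take $F_\mu$ and its mean as the targets.

\emph{Proof of (a).} For $p\ge1$ and $0\le j\le k$, put $c_{p,j}(\mu)=\E[\xi^p\phi^j]$. This is a polynomial in the moments of order at most $k$, and $|c_{p,j}|\le\sigma$. Let $\hat c_{p,j}$ be the plug-in estimate, truncated to $[-\hat\sigma,\hat\sigma]$. It is consistent uniformly over all $\mu$. To see this, take any sequence of laws and pass to a subsequence along which $\sigma$ converges. If the limit is positive, use Theorem~\ref{thm:mom}(a) and \eqref{eq:var}. If it is zero, both $c_{p,j}$ and $\hat c_{p,j}$ tend to zero by \eqref{eq:var}.

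Let $T_{k+1}$ be the Chebyshev polynomial, and define a polynomial $P$ of degree $k$ by
\[
1-\phi P(\phi)=T_{k+1}\Big(\frac{1+\delta-2\phi}{1-\delta}\Big)\Big/\,T_{k+1}\Big(\frac{1+\delta}{1-\delta}\Big).
\]
The denominator equals $(q^{k+1}+q^{-k-1})/2$, so $|1-\phi P(\phi)|\le2q^{k+1}$ on $[\delta,1]$. Since $|\xi/\phi|\le1$, the quantity $\gamma+\E[\xi P(\phi)]$ is within $2q^{k+1}$ of the mean of $F_\mu$. It has a bounded, uniformly consistent estimator formed from $\av x$ and the $\hat c_{1,j}$. This proves the first bound.

For the second, define
\[
\mathcal D(\mu,\mu')=|\gamma(\mu)-\gamma(\mu')|+\sum_{p\ge1}\sum_{j=0}^k2^{-p}|c_{p,j}(\mu)-c_{p,j}(\mu')| .
\]
From a countable dense set of laws, choose $\hat\mu$ that minimises to within $1/n$ the same distance to the estimates $\av x,\hat c_{p,j}$. Then $\mathcal D(\hat\mu,\mu)\to0$ in probability, uniformly in $\mu$. The laws on $\Theta$ form a weakly compact set on which $\mathcal D$ and $\mu\mapsto F_\mu$ are continuous. Hence it suffices to bound $\mathcal W(F_\mu,F_{\mu'})$ when $\mathcal D(\mu,\mu')=0$.

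In that case $\gamma$ and the law of $\xi$ agree, and so does $\E[\phi^j\mid\xi]$ for $j\le k$ and almost every $\xi\ne0$. For a $1$-Lipschitz $h$, the function $\phi\mapsto h(\gamma+\xi/\phi)$ is $\delta^{-2}$-Lipschitz on $[\delta,1]$, and it is constant if $\xi=0$. By Jackson's theorem, its two conditional expectations differ by at most $2C_0/(\delta^2k)$. This proves (a).

\emph{Proof of (b).} We use laws with $\lambda=0$. Then $W$ plays no role and may be replaced by $M$. Write
\[
\phi=\frac{1+\delta}2-\frac{1-\delta}2\cos t,\qquad\text{so that}\qquad \frac1\phi=\frac1{\sqrt\delta}\Big(1+2\sum_{m\ge1}q^m\cos mt\Big).
\]
Let $U$ be uniform on $\{0,\dots,k\}$. Let $\nu_+$ and $\nu_-$ be the laws of $\phi$ for $t=2U\pi/(k+1)$ and $t=(2U+1)\pi/(k+1)$. Their supports are disjoint. The integral of $\cos mt$ against $\nu_+-\nu_-$ is $2$ if $m$ is an odd multiple of $k+1$, and zero otherwise. Hence $\nu_\pm$ agree on polynomials of degree at most $k$, differ at degree $k+1$, and satisfy
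\[
\int\phi^{-1}\,d(\nu_+-\nu_-)\ge4q^{k+1}/\sqrt\delta .
\]

Take a smooth even density $f$ supported in $[-\delta/2,\delta/2]$. Take a smooth odd $\chi$, with support inside $\{f>0\}$, such that $|\chi|\le c_1f$ for some $c_1<1$. Give $(\xi,\phi)$ the laws
\[
f(\xi)\,d\xi\,\frac{\nu_++\nu_-}2(d\phi)\ \pm\ \chi(\xi)\,d\xi\,\frac{\nu_+-\nu_-}2(d\phi),
\]
and set $u=1/2+\xi/\phi\in[0,1]$. This defines a regular pair $\mu_\pm$ with $\gamma=1/2$ whose moments agree up to order $k$. By Theorem~\ref{thm:mom}(b), the two laws of $x$ are at total variation distance $o(1)$.

Apply Le Cam's bound for fixed $f$ and $\chi$. Then choose them so that $\chi(\xi)\,d\xi$ approaches the signed measure with masses $\pm1/2$ at $\pm\delta/2$. The difference between the means of $F_{\mu_\pm}$ approaches
\[
\frac\delta2\int\phi^{-1}\,d(\nu_+-\nu_-)\ge2\sqrt\delta\,q^{k+1},
\]
which proves the first bound.

For the second, let $\mathcal S=\{0\}\cup\{\delta/(2\phi):\phi\in\operatorname{supp}\nu_-\}$, and use the $1$-Lipschitz function $h(\gamma+w)=\operatorname{sign}(w)\dist(|w|,\mathcal S)$. The difference of its integrals under $F_{\mu_\pm}$ approaches $\int\dist(\delta/(2\phi),\mathcal S)\,\nu_+(d\phi)$, which is positive for every $k$. For large $k$, at least a third of the angles defining $\nu_+$ have $|\sin t|\ge1/\sqrt2$. For these the integrand is at least a constant depending on $\delta$ times $1/k$, because the two sets of angles are $\pi/(k+1)$ apart. This proves (b).

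\emph{Proof of the corollaries.} If $\log d/\log n\to0$, then (a) applies for every $k$. Otherwise $n\le d^k$ along a subsequence for some $k$, and (b) applies along it. This gives Corollary~\ref{cor:iff}. Corollary~\ref{cor:global} is (b) with $d=n-1$ and $k=1$. \qed

\subsection{Proof of Theorem~\ref{thm:equal}}

Put $\varphi_i=\phi_i(1-\lambda_i)\in[\delta^2,1]$. When $M=W$, the steady state satisfies
\[
x_i=\varphi_iu_i+(1-\varphi_i)(Mx)_i .
\]
The two populations have the same law of $(u,\varphi)$, and hence of $x$. By \eqref{eq:ss} and \eqref{eq:small}, their mean private opinions tend to $1/2$ and $\delta/(1+\delta)$. The distance $\mathcal W$ dominates the difference of means, so Le Cam's bound gives (a).

For (b), the display is the steady state of the model with $\lambda=0$ and resilience $\varphi$, whose private opinions are the $u_i$. Every law of $(u,\varphi)$ on $[0,1]\times[\delta^2,1]$ occurs, as one sees by taking $\phi=1-\lambda=\sqrt\varphi$. The proof of Theorem~\ref{thm:main}(b) used only $\lambda=0$, so it gives the lower bounds.

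For the upper bounds, run the estimator with the single matrix $M$ and the scalar coefficient $\beta=1-\varphi\in[0,\rho]$. Parts (i) and (iii) of Assumption~\ref{as:net} were used only for \eqref{eq:gram} and for the convexity of $L$. Now $G_i=d\|M_i\|_2^2\ge1$, and $\tr[(M(I-bM)^{-1})^2]\ge0$ because all entries are nonnegative. The proofs of Theorem~\ref{thm:mom}(a) and Theorem~\ref{thm:main}(a) therefore apply, with $\varphi$ and $\delta^2$ in place of $\phi$ and $\delta$. \qed

\end{document}
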